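# The Spectral Price of Memory in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Bandit Convex Optimization with Unbounded Memory, each decision of a learner passes through a sequence of contractions $A_0,A_1,\dots$ and continues to affect later losses. The learner sees only the losses it pays. The existing analysis replaces these operators by their largest norm. It therefore treats a system that remembers one feature of a decision like a system that remembers all $d$ of them. With the best known memoryless algorithm, it gives regret $\tilde O(dT^{2/3})$ in both cases.

We ask which property of the operators really sets the price of memory. On the unit ball, for $T\ge d^4$, we prove that the minimax regret is
$$\tilde\Theta\big(d^{3/2}\sqrt T+\|A_0\|_{2/5}^{1/3}\,T^{2/3}\big),$$
where $\|\cdot\|_{2/5}$ is the Schatten quasi-norm of order $2/5$. The $T^{2/3}$ term has no polynomial dependence on the ambient dimension, although the losses may couple remembered and forgotten directions arbitrarily. The upper bound comes from an exploration scheme that redraws the $i$-th singular direction about $i^3$ times as often as the first.

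## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**; **Regret bounds**.

## KEYWORDS

Bandit Convex Optimization, Memory, Minimax Regret

## 1 INTRODUCTION

In many sequential decision problems, an action continues to matter after it is taken, and the learner never sees what other actions would have cost. Bandit Convex Optimization (BCO) with Unbounded Memory, or BCO-UM, models both difficulties. The loss in each round is a convex function of a history vector. A decision enters this vector unchanged and is then transformed by linear operators $A_0,A_1,\dots$ as it ages. The learner observes one loss value per round and competes with the best fixed decision.

Cha [5] studies this model by reducing it to finite memory. The reduction passes from general operators to a scalar discount factor $\rho$ that bounds their norms. This step discards the fact that memory is often selective. A recommendation may have a thousand features, of which a user recalls only the genre. It is natural to ask whether the learner must then pay for memory in a thousand dimensions or in one.

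The answer is not obvious, because a convex loss need not split into a remembered part and a forgotten part. The best genre may depend on all the other features. Learning the genre could then require changing it once for each thing learned about them.

We show that this does not happen, and we determine the price of memory for every choice of operators. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A_0$, and let
$$\kappa=\max_{1\le r\le d}r^{5/2}\sigma_r .$$
Theorem 3.4 gives regret $\tilde O(d^{3/2}\sqrt T+\kappa^{1/3}T^{2/3})$ on every compact convex subset of the unit ball. Theorem 3.10 gives a matching lower bound on the ball for $T\ge d^4$. This range contains every horizon at which the second term exceeds the first. The Schatten quasi-norm $\|A_0\|_{2/5}=(\sum_i\sigma_i^{2/5})^{5/2}$ lies between $\kappa$ and $(1+\ln d)^{5/2}\kappa$, which gives the form in the abstract.

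Our upper bound is information-theoretic. We do not claim that the algorithm is computationally efficient.

### 1.1 Related work

The unbounded memory model is due to Kumar et al. [13], and its bandit version is studied in [5]. For finite memory, Gradu et al. [10] obtain $T^{3/4}$ regret, and Arora et al. [1] give a general batching reduction. Bakhtiari et al. [2] recently proved $\tilde O(d^{3/2}\sqrt T)$ regret without memory; see also [11]. Batching their algorithm gives $\tilde O(dT^{2/3})$, the best bound for general convex losses that we know how to derive from published work. Our bound replaces the factor $d$ by at most $\operatorname{rank}(A_0)^{5/6}$.

Lower bounds of order $T^{2/3}$ are known for switching costs [7] and for quadratic losses with memory [21]. They do not address the spectrum of the memory. Without memory, Rajaraman and Han [19] prove $\Omega(d^{4/3}\sqrt T)$, and [11] surveys further lower bounds, including one of order $d^{3/2}\sqrt T$ up to logarithms against adaptive adversaries. Our proofs also supply the memoryless term, but our subject is the spectral term.

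We borrow several ideas. Bayesian analysis through minimax duality follows [3, 14, 16, 20], and [14] also splits the problem into logarithmically many classes. Gaussian exploration with quadratic surrogates appears in [2, 9, 15]. Removing outliers through a volume argument goes back to Dunagan and Vempala [8]. Making expensive moves rarely and cheap moves often is the principle of [12], which [17] applies to modular black-box optimization. Our lower bound combines the random walk of [7], a chain of hidden directions in the style of Nemirovski [18], a wall function in the spirit of [4], and a soft maximum as in [19]. The main new step is Lemma 3.7, which shows that all directions can be explored at their own speeds simultaneously.

## 2 PRELIMINARIES

The decision set $\mathcal X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The history space is $\mathcal H=\ell_2(\mathbb R^d)$, and $h_0=0$. In round $t\in[T]$, the learner picks $x_t\in\mathcal X$, the history becomes $h_t=Ah_{t-1}+Bx_t$, and the learner pays and observes $f_t(h_t)$. We take $T\ge3$.

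**Definition 2.1.** Let $\tilde f_t(x)=f_t(\sum_{k<t}A^kBx)$. The regret of a learner is
$$\mathbb E\sum_{t=1}^Tf_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\tilde f_t(x).$$
The minimax regret $\mathcal R_T$ is the infimum over randomized learners of the supremum over loss sequences.

We make the following assumptions.

1. The learner knows $\mathcal X$, $T$, $A$ and $B$.
2. $A(y_0,y_1,\dots)=(0,A_0y_0,A_1y_1,\dots)$, where the $d\times d$ matrices $A_k$ have operator norm at most some $\rho\in(0,1)$.
3. $Bx=(x,0,0,\dots)$.
4. The functions $f_t:\mathcal H\to\mathbb R$ are convex and are fixed before the game.
5. Each $f_t$ is $1$-Lipschitz, and $|f_t(0)|\le1$.

These are the assumptions of [5] for an oblivious adversary, with normalized scales. We have made the uniform contraction factor and the bound on loss values explicit.

We use the right singular vectors of $A_0$ as coordinates, so $\|A_0v\|^2=\sum_i\sigma_i^2v_i^2$. Entry $k$ of $h_t$ is $W_kx_{t-k}$, where $W_0=I$ and $W_k=A_{k-1}\cdots A_0$. For $k\ge1$,
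$$\|W_kv\|\le\rho^{k-1}\|A_0v\|.\tag{1}$$

The symbols $\lesssim$ and $O$ hide factors that depend only on $\rho$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ also hide powers of $\log T$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\langle q,F\rangle$ for the integral of $F$ against $q$.

We use two standard facts about random matrices.

**Fact 2.2** ([6]). A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+t$ with probability at least $1-e^{-t^2/2}$.

**Fact 2.3** (symmetrization and the matrix Khintchine inequality [22]). If $Z_s$ are independent mean-zero $k\times k'$ matrices, then
$$\mathbb E\Big\|\sum_sZ_s\Big\|^2\lesssim\log(k+k')\;\mathbb E\max\Big\{\Big\|\sum_sZ_sZ_s^\top\Big\|,\Big\|\sum_sZ_s^\top Z_s\Big\|\Big\}.$$

## 3 ALGORITHM AND REGRET ANALYSIS

We first pass to a Bayesian problem. For the upper bound, divide the losses by $1+(1-\rho^2)^{-1/2}$, so that $|f_t|\le1$ on all reachable histories. Set $\epsilon=T^{-2}$ and $L=\lceil\log_2(1/\epsilon)\rceil$. Fix a finite $\epsilon$-net $\mathcal G\subseteq\mathcal X$, and let $[y]$ be a point of $\mathcal G$ nearest to $y$.

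Consider learners that play in $\mathcal G$ and round their observations toward zero to multiples of $\epsilon$. There are finitely many deterministic learners of this kind, and their regrets are bounded. By the minimax theorem, it suffices to bound the expected regret when $(f_t)$ is drawn from a known, finitely supported prior. Let $X$ be a minimizer of $\sum_t\tilde f_t$ over $\mathcal G$. Competing with $X$ changes the regret by at most $\epsilon T$.

**Definition 3.1** (Levels and potential). Let $J=\lfloor\log_2d\rfloor$ and $m=8^J$. Level $j\in\{0,\dots,J\}$ consists of the $d_j\le2^j$ coordinates $i\le d$ with $2^j\le i<2^{j+1}$. Let $R_j$ be diagonal, with entry $\epsilon^2$ on levels $0,\dots,j$ and entry $1$ elsewhere. For a distribution $q$ on $\mathcal G$ with covariance $V$, define
$$\Phi(q)=\sum_{j=0}^J2^{-j}\big(\ln\det(V+R_j)-\ln\det R_j\big).$$

Covariance is matrix-concave in $q$, so $\Phi$ is concave. Hadamard's inequality and $\operatorname{tr}V\le1$ give $0\le\Phi\le5(J+1)L$. We set
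$$K=7(J+1)L,\qquad\lambda=2KL,\qquad\gamma=(4\lambda L)^{-1/2}.$$

**Definition 3.2** (Round distributions). Let $q$ have mean $\mu$ and covariance $V$. Let $C$ be the lower triangular Cholesky factor with $CC^\top=V+\epsilon^2I$. Put $z(x)=C^{-1}(x-\mu)$, and let $z_j$ be the part of $z$ in level $j$. We call $q$ *round* if
$$\sum_j2^{-j}\|z_j(x)\|^2\le\lambda\quad\text{for all }x\in\operatorname{supp}q.$$
The *exploration matrix* of $q$ is $G=C\Gamma$, where $\Gamma$ is diagonal with entry $\gamma2^{-j/2}$ on level $j$. We write $G_j$ for the columns of $G$ in level $j$.

A posterior need not be round, so we split it into classes.

**Definition 3.3** (Labellings). A labelling is a Markov kernel $\tau(c\mid x)$ from $\mathcal G$ to $\{0,\dots,L\}$. If $x\sim p$, let $\pi_c$ be the probability of label $c$, and let $q_c$ be the law of $x$ given that label. Define
$$F(p,\tau)=\sum_{c<L}\pi_c\big(\Phi(q_c)+\ln(e/\pi_c)\big)+2K\sum_{c\le L}c\,\pi_c,\qquad\Psi(p)=\min_\tau F(p,\tau).$$

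Empty classes contribute zero, and the minimum exists by continuity. Giving every point label $0$ shows that $0\le\Psi\le K$.

---

**Algorithm 1** BCO-UM with Multi-Speed Exploration

1. **Input:** a prior, $T$, and a slot length $H$.
2. **for** each of $n=\lfloor T/(mH)\rfloor$ batches, with rounds $t_0+1,\dots,t_0+mH$, **do**
3. &emsp;Let $p$ be the posterior law of $X$. Take a labelling that attains $\Psi(p)$, and draw $\hat c\sim\pi$.
4. &emsp;Draw $\xi^1,\dots,\xi^m\in\mathbb R^d$ as follows. For each level $j$, cut $[m]$ into $8^j$ equal intervals, called *stretches*. On each stretch, give $\xi^i_j$ one common, fresh $N(0,I_{d_j})$ value.
5. &emsp;If $\hat c<L$, set $Y_i=\mu+G\xi^i$, using the mean and exploration matrix of $q_{\hat c}$. Otherwise, set every $Y_i$ to one fixed point of $\mathcal G$.
6. &emsp;Draw $t_1$ uniformly from $\{t_0+1,\dots,t_0+H\}$, and set $t_i=t_1+(i-1)H$ for $i\in[m]$.
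7. &emsp;Play $[Y_i]$ in rounds $t_{i-1}<t\le t_i$. Keep playing $[Y_m]$ until the batch ends.
8. &emsp;Let $O_i$ be the rounded loss of round $t_i$. Condition on the data $\mathcal D=(\hat c,t_1,(\xi^i,O_i)_{i\le m})$.
9. **end for**
10. Play any point of $\mathcal G$ in the remaining rounds.

---

Line 3 is Thompson sampling over the classes. Line 4 gives each level its own speed. Because $G$ is lower triangular, redrawing a fast level does not move the slower coordinates of $Y_i$, which are the ones remembered most strongly. Lines 6–8 let each move fade before a loss is recorded, while giving all rounds the same chance of being recorded.

### 3.1 Regret Analysis

**Theorem 3.4.** *For every prior, Algorithm 1 with*
$$H=\big\lceil\max\{1+L/(1-\rho),\ \kappa^{2/3}T^{1/3}/m\}\big\rceil$$
*has expected regret $\tilde O(d^{3/2}\sqrt T+\kappa^{1/3}T^{2/3})$. Hence $\mathcal R_T$ obeys the same bound.*

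*Proof.* The claim is trivial if $mH>T$. We therefore assume $mH\le T$, which implies $d\le2T^{1/3}$.

For a round $t$ in the batch that starts after $t_0$, let $\phi_t(y)$ be the value of $f_t$ on the history generated by $x_1,\dots,x_{t_0},y,\dots,y$. This function is convex and $1$-Lipschitz on $\mathbb R^d$, and $|\phi_t|\le1$ on $\mathcal X$. We prove three inequalities, with sums over the rounds of the $n$ batches:
$$\mathbb E\sum_t\big(f_t(h_t)-\phi_t(x_t)\big)\le\tilde O(n\kappa+1),\tag{2}$$
$$\mathbb E\sum_t\big(\phi_t(x_t)-\phi_t(X)\big)\le\tilde O(mH\sqrt n),\tag{3}$$
$$\mathbb E\sum_t\big(\phi_t(X)-\tilde f_t(X)\big)\lesssim n\kappa.\tag{4}$$
The remaining rounds cost at most $2mH$. The total is then $\tilde O(\sqrt{mHT}+\kappa T/(mH))$, which gives the theorem because $m\le d^3$. We use Lemmas 3.5–3.7, proved below.

*Inequality (4).* By (1), $|\phi_t(X)-\tilde f_t(X)|\le2\sigma_1\sum_{k\ge t-t_0}\rho^{k-1}$. The sum over a batch is at most $2\kappa/(1-\rho)^2$.

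*Inequality (2).* Again by (1),
$$|f_t(h_t)-\phi_t(x_t)|\le\sum_{k=1}^{t-t_0-1}\rho^{k-1}\|A_0(x_{t-k}-x_t)\|.\tag{5}$$
The sum over a batch is at most $(1-\rho)^{-2}\sum_{i<m}\|A_0([Y_{i+1}]-[Y_i])\|$. By Lemmas 3.5 and 3.6, dropping the brackets changes its expectation by $O(m\epsilon)$.

The first $2^j-1$ rows of $G_j$ vanish, and $\|C\|_F^2\le2$. So one redraw of level $j$ contributes at most
$$\sqrt2\,\sigma_{2^j}\|G_j\|_F\le2\cdot2^{-j/2}\sigma_{2^j}$$
to $\mathbb E\sum_{i<m}\|A_0(Y_{i+1}-Y_i)\|$. Level $j$ is redrawn fewer than $8^j$ times, and $\sum_j2^{5j/2}\sigma_{2^j}\le(J+1)\kappa$. This proves (2).

*Inequality (3).* Fix a batch and condition on the data of earlier batches. At time $t_i$, the decision has been held for $H$ rounds or since the batch began. Since $\rho^{H-1}\le\epsilon$, (5) gives $|O_i-\phi_{t_i}([Y_i])|\lesssim\epsilon$.

Put $\bar O=\frac1m\sum_iO_i$ and $\bar\phi=\frac1m\sum_i\phi_{t_i}$. Given the losses, $\hat c$ and $t_1$, all decisions in the batch have the same law, which does not depend on $t_1$. Each round is recorded with probability $1/H$. The batch therefore contributes $mH\big(\mathbb E[\bar O-\bar\phi(X)]+O(\epsilon)\big)$ to (3).

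For the analysis, draw a label $c^*\sim\tau(\cdot\mid X)$ with fresh randomness. Let $p'$ be the law of $X$ given $\mathcal D$, and let $\pi'_c,q'_c$ be its classes under the same kernel $\tau$. Then $\pi'_c=\mathbb P(c^*=c\mid\mathcal D)$, and $q'_c$ is the law of $X$ given $\mathcal D$ and $c^*=c$. For a nonempty class $c<L$, write $\mathbb E_c$ for expectation given $c^*=\hat c=c$, and define
$$g_c=\Phi(q_c)-\mathbb E_c\Phi(q'_c),\qquad\delta_c=\mathbb E[\bar O\mid\hat c=c]-\mathbb E_c\bar O.$$

The label $\hat c$ is independent of $c^*$, $t_1$ and the losses, and $\pi_L\le\epsilon$ by Lemma 3.5. Applying Lemma 3.7 under each $\mathbb E_c$ gives
$$\begin{aligned}\mathbb E[\bar O-\bar\phi(X)]&\le2\epsilon+\sum_{c<L}\pi_c\big(\delta_c+\mathbb E_c[\bar O-\bar\phi(X)]\big)\\&\le\tilde O\Big(d^2\epsilon+\sum_{c<L}\pi_c\big(|\delta_c|+\sqrt{g_c}\big)\Big).\end{aligned}\tag{6}$$

We now charge this to the decrease of $\Psi$. Given $c^*=c$ and any value of $\hat c$, the mean of $q'_c$ is $q_c$. By concavity, each value of $\hat c$ makes a nonnegative contribution to the expected decrease of $\Phi$. Keeping only $\hat c=c$ gives
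$$\pi_c\Phi(q_c)-\mathbb E[\pi'_c\Phi(q'_c)]\ge\pi_c^2g_c.$$
The chain rule for relative entropy and Pinsker's inequality give
$$\pi_c\ln\frac e{\pi_c}-\mathbb E\Big[\pi'_c\ln\frac e{\pi'_c}\Big]=\pi_c\,\mathrm{KL}\big(\mathbb P_{\mathcal D\mid c^*=c}\,\|\,\mathbb P_{\mathcal D}\big)\ge\pi_c^2\,\mathrm{KL}\big(\mathbb P_{\mathcal D\mid c^*=\hat c=c}\,\|\,\mathbb P_{\mathcal D\mid\hat c=c}\big)\ge\frac{\pi_c^2\delta_c^2}2.$$
Since $\mathbb E\pi'_c=\pi_c$ and $\Psi(p')\le F(p',\tau)$, we obtain
$$\Psi(p)-\mathbb E\Psi(p')\ge\sum_{c<L}\pi_c^2\big(g_c+\delta_c^2/2\big).$$

By Cauchy–Schwarz, (6) is at most $\tilde O\big(d^2\epsilon+\sqrt{\Psi(p)-\mathbb E\Psi(p')}\big)$. The expected decreases of $\Psi$ sum to at most $K$. So the square roots sum to at most $\sqrt{nK}$ in expectation. Finally $Td^2\epsilon\lesssim1$, and (3) follows. □

The first lemma shows that an optimal labelling removes outliers.

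**Lemma 3.5.** *A labelling that attains $\Psi(p)$ has $\pi_L\le\epsilon$, and every nonempty class $q_c$ with $c<L$ is round.*

*Proof.* Suppose $\pi_L>\epsilon$, and fix $c<L$. Merge all labels $\ge c$ into label $c$. The merged class has mass $\pi_{\ge c}>\epsilon$, so it costs at most $(K+2Kc)\pi_{\ge c}$. Before the merge, these classes cost at least $2Kc\,\pi_{\ge c}+2K\pi_{>c}$. Optimality gives $\pi_{>c}\le\pi_{\ge c}/2$. Hence $\pi_L\le2^{-L}\le\epsilon$, a contradiction.

Now take $c<L$ and $x\in\operatorname{supp}q_c$. Let $q_c$ have mean $\mu$ and covariance $V$, and put $\Sigma_j=V+R_j$. The derivative of $\pi_c\Phi(q_c)$ with respect to the mass of $x$ in class $c$ is
$$\Phi(q_c)+\sum_j2^{-j}\Big((x-\mu)^\top\Sigma_j^{-1}(x-\mu)-\operatorname{tr}(\Sigma_j^{-1}V)\Big).$$
The inequality $u/(1+u)\le\ln(1+u)$ gives $\operatorname{tr}(\Sigma_j^{-1}V)\le\ln\det\Sigma_j-\ln\det R_j$. Also, $\Sigma_j$ and $CC^\top$ have the same principal block on levels $0,\dots,j$. By the Schur complement formula, $(x-\mu)^\top\Sigma_j^{-1}(x-\mu)\ge\|z_j(x)\|^2$. The derivative is therefore at least $\sum_j2^{-j}\|z_j(x)\|^2$.

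Moving a small mass of $x$ from label $c$ to label $L$ lowers the term $\pi_c\ln(e/\pi_c)$. It raises the last sum in $F$ at a rate of at most $2KL=\lambda$. By optimality, the derivative above is at most $\lambda$. □

For the rest of this subsection, fix a round $q$. For $x\in\operatorname{supp}q$ and $\xi\sim N(0,I_d)$, write
$$Y=\mu+G\xi,\qquad a=\Gamma z(x),\qquad b=\Gamma^{-1}z(x),\qquad w=1+a\cdot\xi.$$
Then $x=\mu+Gb$ and $b_j=\gamma^{-2}2^ja_j$. We also have $\|a\|^2\le1/(4L)$, $\|C\|^2\le2$ and $\mathbb E\|\Gamma\xi\|^2\le\gamma^2(J+1)\le1$. The next lemma says that $Y$ is essentially the mean of $q$ reweighted by $w$.

**Lemma 3.6.** *We have $\langle q,w\rangle=1$. With $w_-=\max\{-w,0\}$,*
$$\|w_-\|_{L^2}\le\epsilon,\qquad\|\langle q,wx\rangle-Y\|_{L^2}\le\epsilon,\qquad\|Y-[Y]\|_{L^2}\le4\epsilon.$$

*Proof.* The identity holds because $\langle q,a\rangle=0$. The Gaussian tail bound gives
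$$\mathbb Ew_-^2\le\int_0^\infty2t\,e^{-2L(1+t^2)}\,dt\le\epsilon^2.$$
Next, $\langle q,wx\rangle=\mu+VC^{-\top}\Gamma\xi=Y-\epsilon^2C^{-\top}\Gamma\xi$, and $\|C^{-1}\|\le1/\epsilon$. Finally, with $w_+=w+w_-$, the point $\langle q,w_+x\rangle/\langle q,w_+\rangle$ lies in $\mathcal X$. It is within $2\langle q,w_-\rangle$ of $\langle q,wx\rangle$ and within $\epsilon$ of $\mathcal G$. □

**Lemma 3.7.** *Let $X\sim q$. Let $\phi_1,\dots,\phi_m$ be convex $1$-Lipschitz functions, jointly distributed with $X$, with $|\phi_i|\le1$ on $\mathcal X$. Independently of them, draw $(\xi^i)$ as in line 4, and put $Y_i=\mu+G\xi^i$. Suppose $\|O_i-\phi_i(Y_i)\|_{L^2}\lesssim\epsilon$. If $q'$ is the law of $X$ given data that include all $(\xi^i,O_i)$, then*
$$\mathbb E\,\frac1m\sum_i\big(O_i-\phi_i(X)\big)\le\tilde O\Big(\sqrt{\Phi(q)-\mathbb E\Phi(q')}+d^2\epsilon\Big).$$

*Proof.* Define
$$k(x,\xi)=w\,(1+d-\|\xi\|^2+b\cdot\xi)-a\cdot b+a\cdot\xi,\qquad Q(x)=\frac1m\sum_ik(x,\xi^i)\,\phi_i(Y_i).$$
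Consider one slot and drop its index. Write $\varphi=\phi(Y)$ and $g=\nabla\phi(Y)$; the gradient exists almost surely. Put $\tilde a=(1,a)$ and $\tilde\xi=(1,\xi)$, so that $w=\tilde a\cdot\tilde\xi$. Let $E_j$ be the $(d+1)\times d_j$ matrix that embeds level $j$ in these extended coordinates. Set
$$v_j=\varphi\xi_j-G_j^\top g,\qquad\eta_j=\varphi\,(d_j-\|\xi_j\|^2)+g\cdot G_j\xi_j,$$
$$Z_j=\tilde\xi v_j^\top-\varphi E_j,\qquad\zeta_j=\eta_j\tilde\xi+\varphi E_j\xi_j.$$
Expanding the terms and using $x-Y=G(b-\xi)$ gives
$$k(x,\xi)\,\varphi=w\big(\varphi+g\cdot(x-Y)\big)+\sum_j\tilde a^\top(Z_jb_j+\zeta_j).\tag{7}$$

Hold $\phi$ and all other levels fixed, and integrate by parts in $\xi_j$. This gives
$$\mathbb E[\varphi\tilde\xi\xi_j^\top]=\mathbb E[\varphi E_j+\tilde\xi g^\top G_j],\qquad\mathbb E[\varphi\|\xi_j\|^2\tilde\xi]=\mathbb E[(d_j\varphi+g\cdot G_j\xi_j)\tilde\xi+\varphi E_j\xi_j].$$
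Thus $Z_j$ and $\zeta_j$ have mean zero over $\xi_j$ alone.

By convexity, $0\le\phi(x)-\varphi-g\cdot(x-Y)\le2\|x-Y\|$. Taking expectations in (7) and applying Lemma 3.6, we get
$$\mathbb EQ(X)\le\mathbb E\frac1m\sum_i\phi_i(X)+O(\epsilon),\qquad\mathbb E\langle q,Q\rangle\ge\mathbb E\frac1m\sum_i\phi_i(Y_i)-O(\epsilon).$$

Let $\hat Q$ be $Q$ with $O_i$ in place of $\phi_i(Y_i)$. It is a function of the data, so $\mathbb E\hat Q(X)=\mathbb E\langle q',\hat Q\rangle$. On $\operatorname{supp}q$ we have $\|a\|\le1$ and $\|b\|\le d/\gamma^2$. Hence $\sup_x|k(x,\xi)|$ has $L^2$ norm $\tilde O(d^2)$, and $\mathbb E\sup_x|Q-\hat Q|=\tilde O(d^2\epsilon)$.

The left side of the lemma is therefore at most $\mathbb E\langle q-q',Q\rangle+\tilde O(d^2\epsilon)$. Write $Q$ as in Lemma 3.8 below. By Lemma 3.9,
$$|\langle q-q',Q\rangle|\le\tilde O\big((\|u\|+\|M\|+\|N\|_F)\sqrt D\big).$$
Cauchy–Schwarz finishes the proof. □

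The speeds $8^j$ enter in the following estimate.

**Lemma 3.8.** *We can write $Q(x)=\tilde a^\top\big(u+Ma+N(x-\mu)\big)$, where $u,M,N$ do not depend on $x$ and*
$$\mathbb E\big(\|u\|^2+\|M\|^2+\|N\|_F^2\big)=\tilde O(1).$$

*Proof.* Superscripts denote slots. By (7), we may take
$$N=\frac1m\sum_i\tilde\xi^i(g^i)^\top,\qquad u=\frac1m\sum_i(\varphi^i-g^i\cdot G\xi^i)\tilde\xi^i+\sum_j\frac1m\sum_i\zeta^i_j,\qquad M_j=\frac{2^j}{\gamma^2m}\sum_iZ^i_j,$$
where $M_j$ is the block of columns of $M$ in level $j$.

Let $\Xi\ge1$ be the least number such that, for every level $j$, slot $i$, and stretch $s$ of level $j$,
$$(\|\xi^i_j\|^2-d_j)^2\le2^j\Xi,\qquad\Big\|\sum_{i\in s}\tilde\xi^i(\tilde\xi^i)^\top\Big\|\le2^j|s|\,\Xi.\tag{8}$$
We claim that $\mathbb E\Xi^3=\tilde O(1)$. The matrix in (8) is positive semidefinite, so its norm is at most the sum of the norms of its diagonal blocks. The constant coordinate contributes $|s|$. Fact 2.2 gives each of the following bounds with probability at least $1-e^{-t^2/2}$.

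- A level $l\le j$ is constant on $s$. It contributes at most $|s|(1+2^{l/2}+t)^2$.
- A level $l>j$ takes $8^{l-j}$ independent values on $s$. It contributes at most $|s|\,8^{j-l}(8^{(l-j)/2}+2^{l/2}+t)^2$.

Both bounds are $O(2^j|s|(1+t)^2)$. The chi-square tail bound handles the first part of (8). By a union bound, $\Xi\lesssim(J+1)(1+t)^4$ outside an event of probability $O(m(J+1)^2e^{-t^2/2})$. This proves the claim.

Since $\xi_j$ is constant on a stretch of level $j$, (8) gives $\|\xi^i_j\|^2\le2^j\Xi$. The only stretch of level $0$ is $[m]$, so $\|\sum_i\tilde\xi^i(\tilde\xi^i)^\top\|\le m\Xi$. Using $|\varphi^i|\le1+\|G\xi^i\|$, we obtain
$$\|G\xi^i\|^2+(\varphi^i)^2\lesssim\Xi,\qquad\|v^i_j\|^2+(\eta^i_j)^2\lesssim2^j\Xi^2,\qquad\Big\|\sum_iv^i_j(v^i_j)^\top\Big\|\lesssim m\Xi^2.$$

For any vectors or scalars $y_i$ and any set $s$ of slots,
$$\Big\|\sum_{i\in s}\tilde\xi^iy_i^\top\Big\|_F^2\le\Big\|\sum_{i\in s}\tilde\xi^i(\tilde\xi^i)^\top\Big\|\sum_{i\in s}\|y_i\|^2.\tag{9}$$
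With $s=[m]$, this shows that $\|N\|_F^2\le\Xi$ and that the first sum in $u$ has squared norm $O(\Xi^2)$.

Now fix $j$, and condition on the functions $\phi_i$ and all other levels of the noise. Level $j$ has $8^j$ stretches, each of size $m8^{-j}$. The sums of $\zeta^i_j$ over different stretches are independent and have mean zero, and the same holds for $Z^i_j$. By (8) and (9),
$$\sum_s\Big\|\frac1m\sum_{i\in s}\zeta^i_j\Big\|^2\lesssim8^j\cdot64^{-j}\cdot4^j\,\Xi^3\le\Xi^3.$$
Hence $\mathbb E\|u\|^2=\tilde O(1)$.

For $M_j$, put $F_s=\frac1m\sum_{i\in s}\tilde\xi^i(v^i_j)^\top$. For unit vectors $y$ and $y'$,
$$\sum_s\|F_s^\top y\|^2\le\frac1{m^2}\sum_s\Big(\sum_{i\in s}(\tilde\xi^i\cdot y)^2\Big)\Big(\sum_{i\in s}\|v^i_j\|^2\Big)\lesssim4^{-j}\Xi^3,$$
$$\sum_s\|F_sy'\|^2\le\frac1{m^2}\sum_s2^j|s|\,\Xi\sum_{i\in s}(v^i_j\cdot y')^2\lesssim4^{-j}\Xi^3.$$
The squared norms of the remaining terms $\frac1m\sum_{i\in s}\varphi^iE_j$ sum to $O(8^{-j}\Xi)$. Fact 2.3 gives $\mathbb E\|\frac1m\sum_iZ^i_j\|^2=\tilde O(4^{-j})$. So $\mathbb E\|M_j\|^2=\tilde O(1)$, and summing over levels bounds $M$. □

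It remains to bound how far the posterior can move the features that appear in $Q$.

**Lemma 3.9.** *There is a random variable $D\ge0$ with $\mathbb ED=\Phi(q)-\mathbb E\Phi(q')$ such that, almost surely,*
$$\|\langle q'-q,\tilde a\rangle\|+\|\langle q'-q,\tilde aa^\top\rangle\|_*+\|\langle q'-q,\tilde a(x-\mu)^\top\rangle\|_F\lesssim(J+1)^2\sqrt D.$$

*Proof.* Let $q'$ have mean $\mu+\delta$ and covariance $V'$. Put $\bar V=V'+\delta\delta^\top$, so that $\mathbb E\bar V=V$. Define
$$\Sigma_j=V+R_j,\qquad S_j=\big(\Sigma_j^{-1/2}(\bar V+R_j)\Sigma_j^{-1/2}\big)^{1/2},$$
$$D_j=\operatorname{tr}(S_j^2-I)-\ln\det\big(\Sigma_j^{-1}(V'+R_j)\big),\qquad D=\sum_j2^{-j}D_j.$$
The trace has mean zero, so $D$ has the stated expectation.

Apply $u-1\ge\ln u$ to the eigenvalues of $\Sigma_j^{-1}(V'+R_j)$. This gives $D_j\ge\|\Sigma_j^{-1/2}\delta\|^2$. Since $V'\preceq\bar V$ and $u^2-1-2\ln u\ge(u-1)^2$, we also have $D_j\ge\|S_j-I\|_F^2$.

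Let $U_l$ be the rows of $C^{-1}$ in level $l$, so that $z_l=U_l(x-\mu)$. By triangularity, $U_l\Sigma_jU_l^\top=I$ whenever $l\le j$. Also $\Sigma_j\preceq2I$. Therefore
$$\|U_j\delta\|\le\sqrt{D_j},\qquad\|\delta\|\le\sqrt{2D_0}.$$

For the second moments, use the factorization
$$\bar V-V=\Sigma_j^{1/2}(S_j-I)(S_j+I)\Sigma_j^{1/2}.$$
Since $\|S_j\Sigma_j^{1/2}\|^2=\|\bar V+R_j\|\le5$, it gives
$$\|U_j(\bar V-V)\|_F\le4\sqrt{D_j}.$$
The support of $q'$ lies in that of $q$, which is round. So for $l\le j$,
$$\|S_j\Sigma_j^{1/2}U_l^\top\|_F^2=\langle q',\|z_l\|^2\rangle+\operatorname{tr}(U_lR_jU_l^\top)\le(\lambda+1)2^l.$$
The nuclear norm of a product is at most the product of the Frobenius norms. Hence
$$\|U_j(\bar V-V)U_l^\top\|_*\le3\sqrt{\lambda2^lD_j}.$$

Finally, $a_j=\gamma2^{-j/2}z_j$ and $\gamma^2\sqrt\lambda\le1$. By these bounds and symmetry, each block of the three quantities in the lemma has norm $O(\sqrt D)$. There are $O((J+1)^2)$ blocks. □

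### 3.2 A Matching Lower Bound

We now show that the exponent $5/2$ in $\kappa$ cannot be improved. Apart from $L$, the auxiliary notation of Section 3.1 is no longer in force.

**Theorem 3.10.** *There is an absolute constant $T_0$ with the following property. If $\mathcal X$ is the unit ball, $1\le r\le d$, and $T\ge\max\{T_0,r^4\}$, then*
$$\mathcal R_T\ge\tilde\Omega\big(r^{3/2}\sqrt T+r^{5/6}\sigma_r^{1/3}T^{2/3}\big).$$
*Consequently, $\mathcal R_T=\tilde\Theta(d^{3/2}\sqrt T+\kappa^{1/3}T^{2/3})$ whenever $T\ge\max\{T_0,d^4\}$.*

The adversary poses about $r$ linear bandit problems in succession. A convex wall confines each problem to a small ball. The wall has a hidden opening that contains one point doing well on all the problems.

*Proof.* We give a random loss sequence, so it suffices to consider deterministic learners. Put
$$P=1+\lfloor r/(96L)\rfloor\le r,\qquad n=\lfloor T/P\rfloor,\qquad\alpha=1/(3\sqrt P).$$
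There are $P$ phases of $n$ rounds. Any later rounds have zero loss.

*The losses.* Draw $\theta_1,\dots,\theta_P$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Let $v_p=\sum_{i\ge p}\theta_i$, with $v_{P+1}=0$. In phase $p$, associate with a decision $x$ the vector $y=x_{1:r}/\alpha-(v_1-v_p)$, where $x_{1:r}$ denotes the first $r$ coordinates. Define the wall
$$\psi_p(y)=\max\{e\cdot y:\ \|e\|\le1,\ e\cdot v_p\le2\}.$$

Let $\chi(s)=(s+1)^2/4$ for $|s|\le1$, and $\chi(s)=\max\{s,0\}$ otherwise. The soft maximum $\operatorname{sm}(a,b)=b+\chi(a-b)$ is convex, nondecreasing in each argument, and $1$-Lipschitz in the sup norm. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1/4$.

Within a phase, number the rounds $1,\dots,n$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Following [7], set $Z_0=0$ and let $Z_t-Z_{t^-}$ be independent $N(0,1/(24L^2))$ variables. Use a fresh walk in each phase. Each $Z_t$ is a sum of at most $L$ increments.

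For a history $h=(x,h',\dots)$ and a parameter $0\le\Delta\le\alpha/4$, let
$$f_t(h)=\Delta\operatorname{sm}\big(-\theta_p\cdot y,\ 2\psi_p(y)-5\big)+\tfrac13\|h'-A_0x\|+Z_t.$$
We omit the middle term in the first round of the game. This function is convex, with Lipschitz constant at most $2\Delta/\alpha+\sqrt2/3\le1$. The middle term vanishes for a fixed decision. For the learner, it is at least $\frac13\sigma_r\alpha\|y_t-y_{t-1}\|$ within a phase.

Let $\mathcal E_1$ be the event that $|\theta_p\cdot v_{p+1}|\le1/4$ for every $p$ and $|Z_t|\le1/2$ in every round. On $\mathcal E_1$ we have $\|v_p\|^2\le3P/2$ for every $p$. This implies $|f_t(0)|\le1$, and it places $x^*=(\alpha v_1,0)$ in the unit ball. In phase $p$, the point $x^*$ has $y=v_p$, where $\theta_p\cdot v_p\ge3/4$ and $\psi_p(v_p)\le2$. So on $\mathcal E_1$,
$$\tilde f_t(x^*)\le-\Delta/2+Z_t.$$
Outside $\mathcal E_1$, the adversary uses zero losses instead.

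*An ideal game.* Consider the game that always uses the displayed formula for $f_t$, but with $\|y\|$ in place of $\psi_p(y)$. Its first term is $\Delta G_{\theta_p}(y)$, where
$$G_\theta(y)=\operatorname{sm}(-\theta\cdot y,\ 2\|y\|-5).$$
In this game, a query $y_t$ in phase $p$ is independent of $v_{p+1}$. Let $\mathcal E_2$ be the event that $|y_t\cdot v_{p+1}|\le\|y_t\|/4$ for every such query.

On $\mathcal E_2$, the vector $e=y_t/\|y_t\|$ is feasible in the definition of $\psi_p$ whenever $y_t\ne0$. Hence $\psi_p(y_t)=\|y_t\|$. By induction over rounds, the two games coincide on $\mathcal E_1\cap\mathcal E_2$. Hoeffding's inequality and the Gaussian tail bound show that this event fails with probability at most $6T^{-2}$.

On this event, the true regret is at least
$$R'=\sum_{\text{phases }p}\Big(\Delta\sum_{t=1}^n\big(G_{\theta_p}(y_t)+\tfrac12\big)+\frac{\sigma_r\alpha}3\sum_{t=2}^n\|y_t-y_{t-1}\|\Big),$$
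evaluated in the ideal game. Both $R'$ and the true regret are always $O(T\sqrt P)$ in absolute value. The expected true regret is therefore at least $\mathbb ER'-O(1)$.

*Choosing $\Delta$.* In a given phase, let
$$\Lambda=1+\sum_{t=2}^n\min\{1,\|y_t-y_{t-1}\|\}\le n.$$
By Lemma 3.11 below, the phase contributes at least
$$n\Delta\Big(\frac14-\frac{\beta\Delta^2}{r^2}\,\mathbb E\Lambda\Big)+\frac{\sigma_r\alpha}3\,(\mathbb E\Lambda-1)\tag{10}$$
to $\mathbb ER'$, where $\beta=10^6L^3$. Consider the two choices
$$\Delta_1=\Big(\frac{r^2}{8\beta n}\Big)^{1/2},\qquad\Delta_2=\Big(\frac{\sigma_r\alpha r^2}{3\beta n}\Big)^{1/3}.$$
Both are at most $\alpha/4$, because $n\ge T/(2P)$ and $r^2P^2\le T$.

With $\Delta_1$, the bound $\Lambda\le n$ shows that (10) is at least $n\Delta_1/8$. With $\Delta_2$, the terms in $\mathbb E\Lambda$ cancel, leaving $n\Delta_2(1/4-\beta\Delta_2^2/r^2)$. Since $\Delta_2\le T^{-1/8}$, this is at least $n\Delta_2/8$ for $T\ge T_0$. Thus
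$$\mathcal R_T\ge\frac T{16}\max\{\Delta_1,\Delta_2\}-O(1).$$
Substituting $n\le T/P$ and $P\ge r/(96L)$ proves the first claim. For the second, use both $r=d$ and the index attaining $\kappa$, and apply Theorem 3.4. □

**Lemma 3.11.** *In the ideal game, every round $t$ of phase $p$ satisfies*
$$\mathbb EG_{\theta_p}(y_t)\ge-\frac14-\frac{\beta\Delta^2}{r^2}\,\mathbb E\Lambda.$$

*Proof.* Condition on $\theta_1,\dots,\theta_{p-1}$ and on the observations of earlier phases. Write $\theta=\theta_p$, with coordinates $\theta(i)$. Let $\theta^i$ be $\theta$ with coordinate $i$ negated. Then
$$D_i(y):=G_\theta(y)-G_{\theta^i}(y)=-2\theta(i)\,y(i)\,\omega_i(y),$$
where $\omega_i(y)$ is the average of $\chi'(5-\theta'\cdot y-2\|y\|)$ over $\theta'$ on the segment from $\theta^i$ to $\theta$.

The function $\omega_i$ takes values in $[0,1]$, is $\frac32$-Lipschitz, and vanishes for $\|y\|\ge6$. So $D=(D_1,\dots,D_r)$ satisfies $\|D(y)\|\le12/\sqrt r$. If $\|y'\|\le6$, then
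$$\|D(y)-D(y')\|\le\frac2{\sqrt r}\Big(1+\frac32\|y'\|\Big)\|y-y'\|\le\frac{20}{\sqrt r}\|y-y'\|.$$
If both points have norm above $6$, the difference is zero. Hence, for all $y$ and $y'$,
$$\|D(y)-D(y')\|^2\le\frac{576}r\min\{1,\|y-y'\|\}.\tag{11}$$

Let $\mathbb P_\theta$ be the law of the observations in the phase. The learner knows the movement term and can subtract it. After this subtraction, observation $t$ minus observation $t^-$ is conditionally Gaussian. Its mean is $\Delta(G_\theta(y_t)-G_\theta(y_{t^-}))$ and its variance is $1/(24L^2)$. Here we take $y_0$ and observation $0$ to be zero.

The intervals $(t^-,t]$ are distinct dyadic intervals, so each round belongs to at most $L$ of them. At most $L$ of them have $t^-=0$. The chain rule, (11), and the triangle inequality give
$$\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})=12L^2\Delta^2\,\mathbb E_\theta\sum_t\|D(y_t)-D(y_{t^-})\|^2\le\frac{6912L^3\Delta^2}r\,\mathbb E_\theta\Lambda.$$

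Let $\hat\theta$ be the posterior mean of $\theta$ given the observations of the whole phase. Revealing the other coordinates can only increase the second moment of $\hat\theta(i)$. Therefore
$$r\,\mathbb E\hat\theta(i)^2\le\mathbb E\int\frac{(d\mathbb P_\theta-d\mathbb P_{\theta^i})^2}{2(d\mathbb P_\theta+d\mathbb P_{\theta^i})}\le\mathbb E\int\big(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_{\theta^i}}\big)^2\le\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i}).$$
Summing over $i$ gives $\mathbb E\|\hat\theta\|^2\le6912L^3\Delta^2\,\mathbb E\Lambda/r^2$.

Finally, $G_\theta(y)\ge-(\theta\cdot y)\mathbf 1\{\|y\|\le6\}$, and $y_t$ is determined by the observations. Hence
$$\mathbb EG_\theta(y_t)\ge-6\,\mathbb E\|\hat\theta\|\ge-\tfrac14-36\,\mathbb E\|\hat\theta\|^2,$$
and $36\cdot6912<10^6$. □

## 4 EXAMPLES

We ran no experiments. The following three systems on the unit ball illustrate the theorems for $T\ge\max\{T_0,d^4\}$. All have $\|A_0\|=\rho$, so a reduction through operator norms cannot distinguish them.

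**4.0.1 Discounted memory.** If $A_k=\rho I$, then $\kappa=\rho d^{5/2}$. The minimax regret is $\tilde\Theta(d^{5/6}T^{2/3})$. This is the worst case allowed by our assumptions.

**4.0.2 A few remembered features.** If $A_0$ is $\rho$ times an orthogonal projection of rank $r$, the minimax regret is $\tilde\Theta(d^{3/2}\sqrt T+r^{5/6}T^{2/3})$. Up to logarithms, memory is free until $T\approx d^9/r^5$. Beyond that horizon, the problem is as easy as if the other $d-r$ features did not exist.

**4.0.3 Decaying spectra.** If $\sigma_i=\rho\,i^{-s}$ with $s\ge0$, the coefficient of $T^{2/3}$ is $d^{\max\{0,\,5/6-s/3\}}$ up to logarithms. Its polynomial dependence on $d$ disappears exactly when $s\ge5/2$, although every direction is still remembered.

## 5 CONCLUSION

For uniformly contracting memory on the ball and $T\ge d^4$, we have determined the minimax regret of BCO-UM up to logarithmic factors and constants depending on $\rho$. The $T^{2/3}$ term is governed by the singular values of the first memory operator, through its Schatten quasi-norm of order $2/5$. Directions that the system forgets contribute only to the memoryless term.

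### 5.1 Future Work

Our learner comes from a minimax argument over an exponentially large net. It would be useful to combine the schedule in line 4 with an efficient second-order method such as [2, 11]. We have also treated $\rho$ as a constant. If different directions are remembered for very different lengths of time, the later operators $A_k$ should enter the rate, and we do not know its form.
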